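# The Price of a Wrong Prior in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted conformal prediction keeps its coverage when the prior is wrong, but its sets can become arbitrarily large. Heavy-tailed priors are known to repair this in one limit, where the mean of the residuals diverges. We determine how much efficiency a wrong prior has to cost, with no assumption on how it is wrong. Suppose that a prior over nonconformity scores gives mass $e^{-L}$ to scores whose conformal sets, enlarged to cover $m$ more calibration points, have size at most $v$. We construct a tuning-free randomised predictor with finite-sample coverage whose size, on every calibration sample, is at most $\psi(\lambda)v$. Here $\psi(\lambda)=(e^\lambda-1)/\lambda$, and $\lambda=L/m$ up to explicit lower-order terms. When $m$ is below the scale of uniform convergence, we prove that no distribution-free method can improve on $\psi$. We also prove a Kraft–McMillan theorem: up to lower-order terms, a list of efficiency guarantees is attainable if and only if it comes from a prior in this way. A variant caps the cost of an arbitrarily bad prior under simultaneous shifts in mean, covariance and tails.

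## 1. Introduction

Conformal prediction turns any nonconformity score into prediction sets with finite-sample coverage (Vovk et al., 2005). The score determines how large the sets are. Bayes-assisted conformal prediction chooses it using a prior (Fong & Holmes, 2021; Hoff, 2023; Bersson & Hoff, 2024). This is optimal on average under the prior, but it promises nothing about size when the data disagree with the prior.

Ashouritaklimi, Cortinovis and Caron (2026) pose the problem of making *efficiency* robust to such disagreement. They show that a heavy-tailed prior on the mean of Gaussian residuals gives a score that reverts to a non-informative one as the sample mean diverges. They leave changes in variance and tail behaviour open. Their theorem describes a limit of the score, so it does not bound the size of the set at a finite level of conflict. Nor does it say how much loss is unavoidable.

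We answer the general question. We place the prior on an arbitrary family of scores, and measure prior–data conflict by $L$, the negative logarithm of the prior mass of the scores that do well on the calibration sample. A valid method can pay for conflict in two ways: by covering $m$ extra calibration points, or by inflating its set by a factor $K$. We find the exchange rate between the two:
$$
K=\psi(L/m),\qquad \psi(\lambda)=\frac{e^\lambda-1}{\lambda}.
$$
Mild conflict therefore costs a relative excess size of $L/(2m)$. Severe conflict costs roughly the $m$-th root of the inverse prior mass.

A uniform prior on $M$ scores corresponds to conformal model selection. The guarantees in that literature that need no regularity lower the error rate by order $\sqrt{\log M/n}$, where $n$ is the calibration size (§5). We show that order $\log M/(\varepsilon n)$ suffices if a factor $1+\varepsilon$ in size is tolerated, and we identify the optimal constant.

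Our contributions are the following.

- For any prior, we give a closed-form predictor with price $e^{L/m}$ and a tuning-free predictor with price essentially $\psi(L/m)$. Both bounds hold on every calibration sample (Theorems 1 and 2).
- We prove a matching converse over all valid predictors. It shows that every attainable list of guarantees is generated by a prior (Theorem 3), and that $\psi$ remains optimal for expected size under i.i.d. sampling (Proposition 5).
- We obtain a bound that is free of the prior under shifts in mean, covariance and tails (Theorem 6), and a bound for covariate-dependent scores (Proposition 7).

## 2. Background

### 2.1. Conformal Prediction

Let $Z_1,\dots,Z_N$, with $N=n+1$, be exchangeable elements of a space $\mathcal Z$ that carries a $\sigma$-finite volume measure $\mu$. The leading example is the residuals of a fixed model, with Lebesgue measure. We observe the calibration sample $z_{1:n}$ and predict $Z_N$. The error rate is $\alpha=k/N$ for an integer $2\le k\le n$. All families of functions are assumed jointly measurable.

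A *predictor* is a function $\phi(y;z_{1:n})\in[0,1]$. It outputs $C=\{y:\phi(y;z_{1:n})>U\}$, where $U$ is an independent uniform variable on $[0,1]$. Its *size* is the volume averaged over $U$ alone:
$$
|C|=\int\phi(y;z_{1:n})\,\mu(dy).
$$
It is *valid* if $\mathbb P(Z_N\in C)\ge1-\alpha$ for every exchangeable law.

### 2.2. Fixed Nonconformity Scores

Let $s_\theta:\mathcal Z\to\mathbb R$, $\theta\in\Theta$, be a family of scores. For an integer $0\le m\le k-1$, define
$$
C_\theta^m=\{y:s_\theta(y)\le\text{the }(k-m)\text{-th largest of }s_\theta(z_1),\dots,s_\theta(z_n)\},\qquad V_\theta^m=\mu(C_\theta^m).
$$
This is the split conformal set at error rate $\alpha-m/N$, and we call $m$ the *slack*. Each $C^0_\theta$ is valid. Choosing $\theta$ to minimise $V_\theta^0$ generally destroys validity.

### 2.3. Bayes-Assisted Conformal Prediction

The usual Bayes-assisted score is the negative posterior predictive density of a working model. It minimises prior expected volume among conformal procedures (Hoff, 2023). The RoBAS scores of Ashouritaklimi et al. (2026) interpolate between the score $|y|$, which trusts that the residuals are centred, and the score $|y-\bar z|$, which does not.

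Reverting to $|y-\bar z|$ does not by itself control size. Their empirical Bayes score has centre $\bar z\,(1-\hat\sigma^2/(n\bar z^2))_+$, where $\hat\sigma^2$ is the empirical variance. They prove that for $n\ge4$ its set is an interval containing this centre. Take $k<n$ and residuals $(0,\dots,0,x)$. The centre is $x/n^2$, and $y=0$ is accepted because it ties with $n-1$ points. So the width is at least $|x|/n^2$, although the score $|y|$ has $V^m=0$ for all $m\le k-2$.

## 3. The Price of a Wrong Prior

We first define conflict (§3.1). We then give a simple predictor (§3.2), an optimal one (§3.3) and the converse (§3.4). Proofs are in Appendix A.

### 3.1. Priors over Scores

Let $\pi$ be a probability measure on $\Theta$. A prior on a working model gives one, by taking $s_\theta$ to be the negative density. For $0\le v<\infty$, the *conflict* between $\pi$ and the calibration sample is
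$$
L(v,m)=-\log\pi\{\theta:V_\theta^m\le v\}.
$$
For a countable family, $L(V_j^m,m)\le\log(1/\pi_j)$ for each $j$.

To compare scores, we index their level sets by volume. For $t\ge0$, put
$$
S_\theta(t)=\big\{z:\mu\{s_\theta\le s_\theta(z)\}\le t\big\},\qquad a_\theta(t)=\#\{i\le n:z_i\notin S_\theta(t)\}.
$$
The set $S_\theta(t)$ has volume at most $t$ (Lemma 8). The miss count $a_\theta$ is non-increasing and right-continuous.

We update the prior with the factor $e^{-\lambda a_\theta(t)}$. This is an unnormalised likelihood that is $e^\lambda$ times higher on $S_\theta(t)$ than off it. Its tails are flat, so each observation has bounded influence.

### 3.2. A Tempered Predictor

Fix $\lambda>0$ and set
$$
w_\theta(t)=e^{\lambda(k-1-a_\theta(t))},\qquad T=\inf\Big\{t\ge0:\int w_\theta(t)\,\pi(d\theta)\ge1\Big\}.\tag{1}
$$
If $T=\infty$, let $\phi\equiv1$. Otherwise interpolate across the jump at $T$:
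$$
\tilde w_\theta=(1-\gamma)\,w_\theta(T-)+\gamma\, w_\theta(T).\tag{2}
$$
Here $w_\theta(0-)=0$, and $\gamma\in[0,1]$ is the smallest value for which $\rho(d\theta)=\tilde w_\theta\,\pi(d\theta)$ is a probability measure. The *tempered predictor* is
$$
\phi(y)=\min\big\{1,\ e^\lambda\rho\{\theta:y\in S_\theta(T)\}\big\}.\tag{3}
$$
It inflates a posterior inclusion probability by $e^\lambda$. It needs neither data splitting nor refitting for each candidate $y$. For a point-mass prior it gives the split conformal set, up to a null set.

**Theorem 1 (Tempered predictor).** *For every family of scores, every prior and every $\lambda>0$, the predictor (3) is valid. On every calibration sample,*
$$
|C|\le e^\lambda v\qquad\text{whenever }L(v,m)\le\lambda m.
$$

### 3.3. An Annealed Predictor

Theorem 1 requires $\lambda$ to be chosen in advance, and its price is not optimal. For small $\lambda$, the excess $e^\lambda-1$ is about twice $\psi(\lambda)-1$. We reach $\psi$ by averaging over all inverse temperatures between $0$ and $\lambda$.

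Let $\rho_{\beta,t}(d\theta)\propto e^{-\beta a_\theta(t)}\pi(d\theta)$ be the normalised posterior, and define
$$
g_{\lambda,t}(y)=\frac1\lambda\int_0^\lambda e^\beta\rho_{\beta,t}\{\theta:y\in S_\theta(t)\}\,d\beta,\qquad
F_\lambda(t)=-\frac1\lambda\log\int e^{-\lambda a_\theta(t)}\,\pi(d\theta).
$$
Then $\int g_{\lambda,t}\,d\mu\le\psi(\lambda)t$. The free energy $F_\lambda(t)$ controls the leave-one-out errors of $g_{\lambda,t}$ (Lemma 11).

A second layer of weights chooses $\lambda$ and $t$ from the data. Let $h=(\lambda,\eta)$ range over the $k^4$ pairs with both entries in the grid $\{1/k,2/k,\dots,k\}$. For $b,c>0$, put
$$
t_h(c)=\frac{c}{e^\eta\psi(\lambda)},\qquad u_h(c)=k^{-6}e^{\eta(k-1-F_\lambda(t_h(c)))},\qquad D(b)=\int_0^b\sum_hu_h(c)\,dc,
$$
$$
\phi_b(y)=\min\Big\{1,\ \int_0^b\sum_he^\eta u_h(c)\,g_{\lambda,t_h(c)}(y)\,\frac{dc}c\Big\}.
$$
Let $B=\inf\{b>0:D(b)\ge b\}$. The *annealed predictor* is $\phi=\inf_{b>B}\phi_b$, with $\phi\equiv1$ if $B=\infty$. It has no tuning parameter.

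**Theorem 2 (Annealed predictor).** *For every family of scores and every prior, the annealed predictor is valid. On every calibration sample, simultaneously for all $v$ and all $1\le m\le k-1$,*
$$
|C|\le\psi(\Lambda)\,v,\qquad\Lambda=\frac{\big(\sqrt{L(v,m)}+5\sqrt{\log k}\big)^2}{m},
$$
*provided $\Lambda\le k$.*

### 3.4. Every Attainable Guarantee Comes from a Prior

A user might state directly how much loss is acceptable against each score, without naming a prior. Call a finite or countable list $(\lambda_j,m_j)$, with $0<\lambda_j\le k$ and $1\le m_j\le k-1$, a *specification*. Call it *attainable* if, for every choice of scores $s_j$ on $\mathbb R$ with Lebesgue measure, some valid predictor satisfies
$$
|C|\le\psi(\lambda_j)\,V_j^{m_j}\qquad\text{for all }j\text{ and all calibration samples.}
$$
The predictor need not be Bayesian or conformal.

**Theorem 3 (Kraft–McMillan theorem for prediction sets).** *Let $k\le N/2$.*

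1. *A specification is attainable if some prior satisfies, for all $j$,*
$$\big(\sqrt{\log(1/\pi_j)}+5\sqrt{\log k}\big)^2\le\lambda_jm_j.$$
2. *If a specification is attainable, then some prior satisfies, for all $j$,*
$$\log(1/\pi_j)\le\lambda_j(m_j+3)+\frac{8(m_j+3)^2}{k}+9\log k.$$

Suppose that, uniformly in $j$, we have $m_j\to\infty$, $\log k=o(\lambda_jm_j)$ and $m_j=o(k\lambda_j)$. Both conditions then take the form
$$
\sum_je^{-(1+o(1))\lambda_jm_j}\le1.
$$
So $\lambda_jm_j$ plays the role of a code length. In this regime, whatever a distribution-free method can guarantee is also guaranteed, to first order, by the annealed predictor of some prior.

**Corollary 4 (Minimax price).** *Let $K^\star$ be the infimum of the $K$ such that any $M$ scores admit a valid predictor with $|C|\le K\min_jV_j^m$ on every sample. Suppose that $k\le N/2$, $m\to\infty$, $\log k=o(\log M)$, $m^2=o(k\log M)$ and $\log M\le km/2$. Then*
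$$
K^\star=\psi\Big((1+o(1))\frac{\log M}{m}\Big).
$$

The condition $m^2=o(k\log M)$ says that the slack is below the scale on which $M$ miss counts concentrate uniformly. The price is not an artefact of adversarial samples, as the next result shows.

**Proposition 5 (The price under i.i.d. sampling).** *Fix $\lambda>0$ and $0<K<\psi(\lambda)$. Suppose that $k\le N/2$, $m=o(k)$, $k\log k=o(m^2)$ and $\log M/m\to\lambda$. Then eventually there are $M$ scores on $\mathbb R$ with the following property. For every predictor with coverage at least $1-\alpha$ under all i.i.d. laws, some i.i.d. law gives*
$$
\mathbb E|C|>K\min_j\mathbb EV_j^m .
$$

## 4. Applications

### 4.1. Shifts in the Mean

Take scalar residuals and $s_\theta(y)=|y-\theta|$. The minimum $V_*$ of $V_\theta^m$, attained at some $\theta_*$, is the length of the shortest interval that misses at most $k-m-1$ residuals. Suppose $V_*>0$. Since $V_\theta^m$ is 2-Lipschitz in $\theta$,
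$$
L\big((1+\delta)V_*,m\big)\le-\log\pi\big([\theta_*-\delta V_*/2,\ \theta_*+\delta V_*/2]\big).
$$
As the residuals are translated, the right side grows like $\theta_*^2$ for a Gaussian prior. It grows like $\log|\theta_*|$ for a prior density with polynomial tails. Theorems 1 and 2 thus quantify the benefit of heavy tails at every finite shift and for every residual distribution.

### 4.2. Shifts in Mean, Covariance and Tails

The dependence on the size of the shift can be removed entirely. Say that a class $\mathcal E$ of sets has *compression size* $r$ if there is a map $\Gamma$ from $\mathcal Z^r$ to sets with the following property. Whenever a non-empty finite collection of points lies in some $S\in\mathcal E$, some $r$-tuple of them, with repeats allowed, is mapped to a set that contains them all and has volume at most $\mu(S)$.

Unions of $q$ intervals have $r=2q$, and boxes in $\mathbb R^d$ have $r=2d$. Ellipsoids have $r=d(d+3)/2$, because the smallest ellipsoid enclosing a finite set, taken within its affine hull, is determined by at most that many points (John, 1948).

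Modify the tempered predictor as follows. Halve the prior, and add one index of mass $1/(2N^r)$ for each tuple $I\in\{1,\dots,n\}^r$. Let $S_I(t)=\Gamma(z_I)$ if this set has volume at most $t$, and $S_I(t)=\emptyset$ otherwise. Let $a_I(t)$ count the $i\le n$ that appear in $I$ or have $z_i\notin S_I(t)$. Then apply (1)–(3).

**Theorem 6 (Bounded cost of any prior).** *The modified predictor is valid. On every calibration sample it satisfies both of the following.*

1. *$|C|\le e^\lambda v$ whenever $L(v,m)+\log2\le\lambda m$.*
2. *$|C|\le e^\lambda\mu(S)$ for every $S\in\mathcal E$ that misses at most $k-m-1$ calibration points, whenever $\log(2N^r)\le\lambda(m-r)$.*

Part 1 keeps the benefit of a good prior. Part 2 does not involve the prior. For ellipsoids, it competes with the best centre and shape in hindsight, whatever the mean, covariance or tails of the residuals.

For i.i.d. data from $P$, a Chernoff bound shows that part 2 applies with probability at least $1-\delta$ to any fixed $S\in\mathcal E$ with
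$$
nP(S^c)\le k-m-\sqrt{2k\log(1/\delta)}.
$$
The complexity of $\mathcal E$ does not enter the square-root term.

### 4.3. Covariate-Dependent Scores

Let $z=(x,y)$ with $y\in\mathbb R^d$. The natural volume now depends on the unknown covariate law. We use instead $\hat\mu=\frac1N\sum_{i\le N}\delta_{x_i}\otimes\mathrm{Leb}$, which includes the test covariate. Write $|C(x)|$ for the size of the section at $x$.

**Proposition 7.** *The tempered predictor built with $\hat\mu$ is valid. For a countable family, every exchangeable law, every $m\le k-2$ and every $j$ with $\log(1/\pi_j)\le\lambda m$,*
$$
\mathbb E|C(X_N)|\le e^{2\lambda}\,\mathbb E|C_j^{m+1}(X_N)|.
$$

## 5. Related Work

**Bayes-assisted conformal prediction.** Hoff (2023) proves optimality under the prior. Bersson and Hoff (2024) document the loss of efficiency away from it, and Bhagwat et al. (2025) average over working models. Ashouritaklimi et al. (2026) formulate the goal pursued here and prove reversion under a diverging mean. Our bounds need neither a correct working likelihood nor a particular kind of shift.

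**Selecting among conformal sets.** Yang and Kuchibhotla (2024) select the smallest of $M$ sets, either by splitting the data or at a coverage loss of order $\sqrt{\log M/n}$. Liang et al. (2024) restore exact validity through full conformal prediction, and prove asymptotically optimal width under regularity conditions. Gao et al. (2025) match the optimal union of $q$ intervals with a coverage slack of roughly $\sqrt{(q+\log n)/n}$ and no inflation. Corollary 4 identifies the inflation that becomes unavoidable for finite families when the slack is below the square-root scale.

Hegazy et al. (2025) are closest in technique. They use stable randomised selection, including the exponential mechanism, and pay the stability factor in miscoverage. We pay it in volume. Randomised weighted votes of sets appear in Gasparin and Ramdas (2024), and PAC-Bayes certificates for learned scores in Sharma et al. (2023).

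**Borrowed tools.** Exponential weights, their stability and factors such as $\psi$ are familiar from learning theory and privacy (Freund & Schapire, 1997; Catoni, 2007; McSherry & Talwar, 2007). The identity in Lemma 11 is thermodynamic integration (Gelman & Meng, 1998), and mixing over rates follows Koolen and van Erven (2015). Section 4.2 draws on sample compression (Floyd & Warmuth, 1995) and minimal training samples (Berger & Pericchi, 1996). Proposition 5 uses a soft-covering argument in the manner of Wyner (1975).

## 6. Discussion

A wrong prior has a definite price in distribution-free prediction. A conflict of $L$ nats can be paid for with $m$ calibration points and a factor $\psi(L/m)$ in size. In the regime of Theorem 3 no method pays less, and priors generate all attainable guarantees.

The results have limits. The predictors are randomised, and their sets need not be connected. The guarantees require slack, so they say little when $\alpha N$ is only one or two. The overhead in Theorem 2 is large at moderate sample sizes, where Theorem 1 is the more useful bound. We have not determined the exact price when $m$ is comparable to $\sqrt{kL}$, or when $L$ is at most of order $\log k$.

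## A. Proofs

In the validity proofs we fix $z_{1:N}$. A superscript $-i$ marks a quantity computed from the calibration sample $z_{-i}$, which omits $z_i$. A star marks a quantity computed from all $N$ points. In particular,
$$
a^*_\theta(t)=a_\theta^{-i}(t)+\mathbb 1\{z_i\notin S_\theta(t)\}.\tag{4}
$$

### A.1. Auxiliary Results

**Lemma 8.** *We have $\mu(S_\theta(t))\le t$. If $t\ge V_\theta^m$, then $a_\theta(t)\le k-m-1$.*

*Proof.* If $S_\theta(t)$ is non-empty, choose points in it whose scores increase to the supremum of $s_\theta$ on it, attaining the supremum if possible. Then $S_\theta(t)$ is the increasing union of the corresponding sublevel sets, each of volume at most $t$. For the second claim, $C_\theta^m\subseteq S_\theta(t)$, and $C_\theta^m$ misses at most $k-m-1$ points. ∎

**Lemma 9.** *Suppose that $\phi$ is symmetric in the calibration sample, and that $\sum_{i=1}^N\big(1-\phi(z_i;z_{-i})\big)\le k$ for all $z_{1:N}$. Then $\phi$ is valid.*

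*Proof.* Under exchangeability, each of the $N$ summands has expectation $\mathbb P(Z_N\notin C)$. ∎

**Lemma 10.** *Let $w\le w'$ be bounded non-negative weight families that are non-decreasing and right-continuous in $t$. Define $T,\gamma,\tilde w$ and $T',\gamma',\tilde w'$ from them as in (1)–(2). Then $T'\le T$. If $T<\infty$, then $\tilde w'_\theta\le e^\lambda\tilde w_\theta$ for each $\theta$ such that $w'_\theta(\cdot)\le e^\lambda w_\theta(\cdot)$.*

*Proof.* The first claim is immediate. If $T'<T$, then
$$
\tilde w'_\theta\le w'_\theta(T')\le e^\lambda w_\theta(T-)\le e^\lambda\tilde w_\theta .
$$
If $T'=T$, then $\gamma'\le\gamma$, so $\tilde w'_\theta\le(1-\gamma)w'_\theta(T-)+\gamma w'_\theta(T)\le e^\lambda\tilde w_\theta$. ∎

**Lemma 11.** *Let $p_i(\lambda,t)=\frac1\lambda\int_0^\lambda\rho^*_{\beta,t}\{\theta:z_i\in S_\theta(t)\}\,d\beta\in[0,1]$. Then*
$$
F_\lambda^{-i}(t)\le F^*_\lambda(t)\le F^{-i}_\lambda(t)+1,\qquad p_i(\lambda,t)\le g^{-i}_{\lambda,t}(z_i),\qquad\sum_{i=1}^N\big(1-p_i(\lambda,t)\big)=F^*_\lambda(t).
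$$

*Proof.* Write $H_\beta=\int e^{-\beta a_\theta(t)}\pi(d\theta)$. By (4), $e^{-\beta}H^{-i}_\beta\le H^*_\beta\le H_\beta^{-i}$, which gives the first claim.

On $\{\theta:z_i\in S_\theta(t)\}$ we have $a^*_\theta(t)=a_\theta^{-i}(t)$. Hence $\rho^*_{\beta,t}\le e^\beta\rho^{-i}_{\beta,t}$ on that set, which gives the second claim.

Finally,
$$
\sum_i\rho^*_{\beta,t}\{\theta:z_i\notin S_\theta(t)\}=\int a^*_\theta(t)\,\rho^*_{\beta,t}(d\theta)=-\partial_\beta\log H^*_\beta .
$$
Average this over $\beta\in[0,\lambda]$ and use $H_0^*=1$. ∎

### A.2. Proofs of Section 3.2

**Proof of Theorem 1.** *Validity.* Put $w^*_\theta(t)=e^{\lambda(k-a_\theta^*(t))}$, and define $T^*,\tilde w^*,\rho^*$ from it. By (4), $w^{-i}\le w^*\le e^\lambda w^{-i}$.

If $T^*=\infty$, then every $T^{-i}$ is infinite and every $\phi(z_i;z_{-i})$ equals one. Otherwise, for each $i$ with $T^{-i}<\infty$, Lemma 10 gives $T^*\le T^{-i}$ and $\rho^*\le e^\lambda\rho^{-i}$. The sets $S_\theta(t)$ increase with $t$, so
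$$
\phi(z_i;z_{-i})\ge\rho^*\{\theta:z_i\in S_\theta(T^*)\}.
$$
This also holds when $T^{-i}=\infty$. Summing over $i$ and using $\tilde w^*_\theta\le e^{\lambda(k-a^*_\theta(T^*))}$,
$$
\sum_i\big(1-\phi(z_i;z_{-i})\big)\le\int a^*_\theta(T^*)\,d\rho^*\le k-\frac1\lambda\int\log\tilde w^*_\theta\,d\rho^*=k-\frac{\mathrm{KL}(\rho^*\|\pi)}\lambda\le k.\tag{5}
$$
Lemma 9 now applies.

*Size.* By Lemma 8, $\int w_\theta(v)\,d\pi\ge e^{\lambda m-L(v,m)}\ge1$, so $T\le v$. By Fubini's theorem and Lemma 8, $|C|\le e^\lambda T$. ∎

### A.3. Proofs of Section 3.3

**Proof of Theorem 2.** Each $u_h$ is bounded and non-decreasing. Hence $D$ is continuous and $D(b)/b$ is non-decreasing. When $B<\infty$, it follows that $D(B)=B$ and that $D(b)\ge b$ for all $b>B$.

*Validity.* If every $B^{-i}$ is infinite, there is nothing to prove. Otherwise choose $b_i>B^{-i}$ for each $i$ with $B^{-i}<\infty$, and let $b$ be the smallest $b_i$. Put
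$$
x_h(c)=k-F^*_\lambda(t_h(c)),\qquad u^*_h(c)=k^{-6}e^{\eta x_h(c)},\qquad D^*=\int_0^b\sum_hu^*_h(c)\,dc .
$$
Lemma 11 gives $u_h^{-i}\le u^*_h\le e^\eta u_h^{-i}$. The left inequality, at the index with $b_i=b$, gives $D^*\ge b$.

Let $Q$ be the probability measure on pairs $(h,c)$, $0<c\le b$, with density $u_h^*(c)/D^*$. Since $c\le D^*$, this density is at most $e^\eta u_h^{-i}(c)/c$. By Lemma 11,
$$
\phi_{b_i}(z_i;z_{-i})\ge\mathbb E_Q\,p_i(\lambda,t_h(c)).
$$
For the indices with $B^{-i}=\infty$, read the left side as one. Summing over $i$,
$$
\sum_i\big(1-\phi_{b_i}(z_i;z_{-i})\big)\le\mathbb E_QF^*_\lambda(t_h(c))=k-\mathbb E_Q\,x_h(c).
$$
For real $x$ and $1/k\le\eta\le k$, we have $xe^{\eta x}\ge(e^{\eta x}-1)/\eta\ge e^{\eta x}/k-k$. Therefore
$$
D^*\,\mathbb E_Q\,x_h(c)\ge\frac{D^*}k-b\cdot k^4\cdot k^{-6}\cdot k=\frac{D^*-b}k\ge0 .
$$
So the sum is at most $k$. Let each $b_i\downarrow B^{-i}$ and apply Lemma 9.

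*Size.* Since $\int g_{\lambda,t}\,d\mu\le\psi(\lambda)t$, we have $\int\phi_b\,d\mu\le D(b)$. Hence $|C|\le B$.

Write $L=L(v,m)$, $\kappa=5\sqrt{\log k}$ and $\ell=\log(k^6(k+1))$. For $k\ge2$ we have $2\ell+5\le\kappa^2$. Put
$$
\sigma=\frac{m\kappa}{\sqrt L+\kappa},\qquad\lambda_0=\frac{\sqrt L(\sqrt L+\kappa)}m,\qquad\text{so that}\quad\lambda_0+\frac{\kappa^2}\sigma=\Lambda\le k .
$$
Let $\lambda$ and $\eta$ be the smallest grid points that are at least $\lambda_0$ and $\ell/\sigma$, respectively. They exist because both numbers are at most $k$. Then $L/\lambda\le m-\sigma$. By Lemma 8, for $t\ge v$,
$$
F_\lambda(t)\le k-m-1+L/\lambda\le k-1-\sigma .
$$
So $u_h(c)\ge k^{-6}e^{\ell}=k+1$ for all $c>c_0:=e^\eta\psi(\lambda)v$. It follows that $D(b)\ge(k+1)(b-c_0)\ge b$ whenever $b>(1+1/k)c_0$. Thus $B\le e^{\eta+1/k}\psi(\lambda)v$.

Because $\psi(\lambda)=\int_0^1e^{\lambda u}du$, the function $\log\psi$ is convex with slope $1/2$ at zero. Hence $e^{\eta+1/k}\psi(\lambda)\le\psi(\lambda+2\eta+2/k)$. Finally, since $\sigma\le k$,
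$$
\lambda+2\eta+\frac2k\le\lambda_0+\frac{2\ell}\sigma+\frac5k\le\lambda_0+\frac{2\ell+5}\sigma\le\Lambda .\qquad∎
$$

### A.4. Proofs of Section 3.4

For $0<p<1$, there are sets $A_1,\dots,A_M\subset[0,1/p]$ of length one that are independent under the uniform law. To obtain them, split $[0,1/p]$ into intervals indexed by $\omega\in\{0,1\}^M$, with relative lengths $p^{|\omega|}(1-p)^{M-|\omega|}$. Let $A_j$ be the union of the intervals with $\omega_j=1$.

**Lemma 12.** *Let $k\le N/2$ and $\lambda>0$. Suppose that any $M$ scores on $\mathbb R$ admit a valid predictor with $|C|\le\psi(\lambda)\min_jV_j^m$ on every sample. Then*
$$
\log M\le\lambda(m+3)+8(m+3)^2/k+3\log k .
$$

*Proof.* The hypothesis persists when $\lambda$ increases. So it suffices to prove the bound with $4$ in place of $8$, assuming $\lambda\ge4(m+2)/k$.

*Parameters.* Let $\zeta=1-e^{-\lambda}\psi(\lambda)\in(0,1)$. The inequality $\tanh(\lambda/2)\le\lambda/2$ rearranges to $1-e^{-\lambda}\le2\lambda/(2+\lambda)$. This gives $\zeta\ge\lambda/(2+\lambda)$, and hence $1-e^{-\lambda}\le2\zeta$. Put
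$$
x=\lceil(m+2)/\zeta\rceil,\qquad\nu=xe^{-\lambda},\qquad N'=k-m-1+x,\qquad p=\nu/N' .
$$
Since $(m+2)/\zeta\le m+2+k/2\le m+1+k$, we have $N'\le2k\le N$. Moreover,
$$
m+2\le x-\nu\psi(\lambda)=x\zeta\le m+3,\qquad m+2\le x-\nu\le2(m+3).\tag{6}
$$
In particular $N'-\nu>k$, so $p<1$.

*The law.* Choose $N'$ of the $N$ positions uniformly at random, and fill them with independent uniform points of $[0,1/p]$. Put $-1$ in the other positions. This law is exchangeable. Let $s_j$ be $0$ on $A_j\cup\{-1\}$ and $1$ elsewhere.

Let $G$ be the event that some $A_j$ contains at least $x$ of the uniform points. It is independent of the chosen positions. With $q=\mathbb P(\mathrm{Bin}(N',p)\ge x)$, we have $\mathbb P(G^c)=(1-q)^M\le e^{-qM}$. On $G$, some $s_j$ equals one on at most $N'-x=k-m-1$ calibration points. Then $V_j^m=1$, and so $|C|\le\psi(\lambda)$.

*Coverage.* Condition on position $N$ being chosen, which has probability $N'/N$. The test point is then uniform and independent of the calibration sample. It is covered with probability at most $e^{-qM}+p\psi(\lambda)$. Validity therefore forces
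$$
N'\big(1-e^{-qM}-p\psi(\lambda)\big)\le k.
$$
By (6), this gives $N'e^{-qM}\ge x\zeta-m-1\ge1$. Hence $M\le\log(2k)/q$.

*The binomial tail.* The law $\mathrm{Bin}(N',x/N')$ has its mode at $x$, so it gives $x$ probability at least $1/(N'+1)$. Changing the success probability to $p$ gives $q\ge e^{-J}/(2k+1)$, where, with $0\log0=0$,
$$
J=x\lambda+(N'-x)\log\frac{N'-x}{N'-\nu}\le x\lambda-(x-\nu)+\frac{(x-\nu)^2}{N'-\nu}.
$$
Now $x\lambda-(x-\nu)=\lambda x\zeta$. So (6) gives $J\le\lambda(m+3)+4(m+3)^2/k$. The claim follows because $(2k+1)\log(2k)\le k^3$ for $k\ge2$. ∎

**Proof of Theorem 3.** Part 1 is Theorem 2 with $v=V_j^{m_j}$. The guarantee is trivial when this volume is infinite.

For part 2, put $E_j=\lambda_j(m_j+3)+8(m_j+3)^2/k$. Group the indices by the pair $(m,u)=(m_j,\lceil\lambda_j(m_j+3)\rceil)$. There are at most $(k-1)k(k+2)\le2k^3$ groups.

Apply Lemma 12, with $\lambda=u/(m+3)$, to the finite subsets of one group. This shows that the group has at most $k^3\exp\{u+8(m+3)^2/k\}$ members. Each member has $E_j\ge u-1+8(m+3)^2/k$. Hence
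$$
\sum_je^{-E_j}\le2ek^6\le k^9 .
$$
Take $\pi_j$ proportional to $e^{-E_j}$. ∎

**Proof of Corollary 4.** Theorem 2 with the uniform prior gives the upper bound, and Lemma 12 gives the lower bound. ∎

**Proof of Proposition 5.** Choose $\tau>0$ and $\delta>0$ with $\psi(\tau)>K$ and $(1+\delta)\tau<\lambda$. Put
$$
\nu=\frac{(1+\delta)m}{e^\tau-\psi(\tau)},\qquad N'=k+\nu\psi(\tau),\qquad p=\nu/N' .
$$
Then $p\to0$, $1/p=O(k)$, and eventually $N'<N$.

Let $P_0$ put mass $N'/N$ uniformly on $[0,1/p]$ and the remaining mass at $-1$. Define $P_j$ by its density with respect to $P_0$: it is $e^\tau$ on $A_j$, it is $(1-pe^\tau)/(1-p)$ on the rest of the interval, and it is $1$ at $-1$. Let $s_j$ be $0$ on $A_j\cup\{-1\}$, $1$ on the rest of the interval, and $2$ elsewhere. Write $\mathbb E_j$ for expectation under i.i.d. sampling from $P_j$.

*The benchmark.* We have $NP_j(s_j=1)=N'-\nu e^\tau=k-(1+\delta)m$. A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le e^{-(t-\mathbb EX)^2/(2t)}$ for $t\ge\mathbb EX$. Taking $t=k-m$ gives
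$$
\mathbb E_jV_j^m\le1+p^{-1}e^{-\delta^2m^2/(2k)}\to1 .
$$

*The predictor.* Let $Y=\int_0^{1/p}\phi(y)\,dy$, so that $Y\le\min\{|C|,1/p\}$. Coverage under $P_0$ gives $N'(1-p\,\mathbb E_0Y)\le k$, that is, $\mathbb E_0Y\ge\psi(\tau)$. Let $R_j=dP_j^n/dP_0^n$, and let $\bar R$ be the average of the $R_j$. Then
$$
\frac1M\sum_{j=1}^M\mathbb E_j|C|\ge\psi(\tau)-p^{-1}\,\mathbb E_0|\bar R-1| .\tag{7}
$$

*The last term vanishes.* Under $P_0$, condition on which calibration points lie in the interval. The $R_j$ are then i.i.d. with mean one. For independent centred variables and $0<u\le1$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^{1+u}\le2\sum\mathbb E|X_j|^{1+u}$. Also $|R_1-1|^{1+u}\le R_1^{1+u}+1$ and $\mathbb E_0R_1^{1+u}\ge1$. Therefore
$$
\mathbb E_0|\bar R-1|^{1+u}\le4M^{-u}\,\mathbb E_0R_1^{1+u}.
$$
Expanding the one-observation moment in $p$ gives
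$$
\log\mathbb E_0R_1^{1+u}\le\nu\{\chi(u)+O(p)\},\qquad\chi(u)=e^{(1+u)\tau}-1-(1+u)(e^\tau-1).
$$
Here $\chi(0)=0$ and $\nu\chi'(0)=(1+\delta)\tau m$. Since $(1+\delta)\tau<\lambda$ and $\log M/m\to\lambda$, a small fixed $u$ makes $\mathbb E_0|\bar R-1|$ exponentially small in $m$. As $1/p=O(k)=o(m^2)$, the last term in (7) tends to zero.

So some $j$ has $\mathbb E_j|C|\ge\psi(\tau)-o(1)$, which eventually exceeds $K\,\mathbb E_jV_j^m$. ∎

### A.5. Proofs of Section 4

**Proof of Theorem 6.** *Validity.* For the full sample, use the index set $\Theta\sqcup\{1,\dots,N\}^r$. Give it the probability measure that equals $\pi/2$ on $\Theta$ and has mass $1/(2N^r)$ at each tuple. Let $a^*_I(t)$ count the $i\le N$ that appear in $I$ or have $z_i\notin S_I(t)$. Put $w^*=e^{\lambda(k-a^*)}$.

The predictor for $z_{-i}$ uses this same index set if we put $w^{-i}_I=0$ for the tuples that contain $i$. Then $w^{-i}\le w^*$ everywhere. Also $w^*\le e^\lambda w^{-i}$ at every index other than those tuples.

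By Lemma 10, $\phi(z_i;z_{-i})$ is at least the $\rho^*$-mass of the indices that do not count $i$ as a miss at $T^*$. Infinite thresholds are handled as in Theorem 1. So (5) holds for the enlarged prior, and Lemma 9 gives validity.

*Size.* As before, $|C|\le e^\lambda T$. In part 1, the indices in $\Theta$ have total weight at least $\frac12e^{\lambda m-L(v,m)}\ge1$ at $t=v$.

In part 2, we may assume $\mu(S)<\infty$. Compress the calibration points in $S$ to a tuple $I$. Then $a_I(\mu(S))\le k-m-1+r$. So this index alone has weight at least $e^{\lambda(m-r)}/(2N^r)\ge1$ at $t=\mu(S)$. ∎

**Proof of Proposition 7.** The measure $\hat\mu$, and hence each $S_\theta(t)$, is the same whichever point is left out. So the validity proof of Theorem 1 is unchanged.

For the size, let $\hat q$ be the $(k-m)$-th largest of $s_j(z_1),\dots,s_j(z_N)$, and put $t=\hat\mu\{s_j\le\hat q\}$. After any one point is removed, the $(k-m-1)$-th largest score is at least $\hat q$. Hence
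$$
t\le\frac1N\sum_i|C_j^{m+1}(x_i;z_{-i})| .\tag{8}
$$

Suppose that $t<\infty$. Put $w^+_\theta=e^{\lambda(k-1-a^*_\theta)}$, and define $T^+$ and $\rho^+$ from it. Since $a_j^*(t)\le k-m-1$ and $\pi_je^{\lambda m}\ge1$, we have $T^+\le t$.

By (4), $w^+\le w^{-i}\le e^\lambda w^+$. Lemma 10 then gives $T^{-i}\le T^+$ and $\rho^{-i}\le e^\lambda\rho^+$. Therefore
$$
\frac1N\sum_i|C(x_i;z_{-i})|\le e^{2\lambda}\int\hat\mu\big(S_\theta(T^+)\big)\,\rho^+(d\theta)\le e^{2\lambda}t .
$$
The resulting bound by $e^{2\lambda}t$ is trivial when $t=\infty$. Combine it with (8), take expectations and use exchangeability. ∎
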